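# A SHORT PROOF OF THE STRONG SEMISMOOTHNESS CRITERION FOR EUCLIDEAN PROJECTION ONTO THE POWER CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hien determined the points at which the Euclidean projection onto the power cone $K_n^{(p,q)}=\{(x,y,z)\in\mathbb R_+\times\mathbb R_+\times\mathbb R^n:\|z\|\le x^py^q\}$, where $p,q>0$ and $p+q=1$, is strongly semismooth. We give a short proof of the whole classification that uses no explicit formula for the projection or its derivatives. Moreau's decomposition reduces the question to the epigraph of a constant multiple of $x^{1-m}\|z\|^m$, and one identity for Taylor remainders then gives both the positive and the negative statements. The same identity gives the exact order of the remainder at every exceptional point.

*Key words and phrases.* power cone; Euclidean projection; strong semismoothness; Moreau decomposition.

## 1. Introduction

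Nonsmooth Newton methods for conic optimization work with the Euclidean projection onto the underlying cone. Their quadratic convergence is usually derived from strong semismoothness of that projection [10]. Projections onto symmetric cones have this property [11]. A basic family of cones that are in general nonsymmetric is that of the power cones

$$K_n^{(p,q)}=\{(x,y,z)\in\mathbb R_+\times\mathbb R_+\times\mathbb R^n:\|z\|\le x^py^q\},$$

where $n\ge1$, $p,q>0$ and $p+q=1$. Hien [4, Theorem 3.3] showed that strong semismoothness can fail for these cones, and found exactly where. We give a new proof of that theorem.

The proof in [4], the only one known to us, starts from a barrier function and expresses the projection through the root of a scalar equation. It then computes the Jacobian and the directional derivatives and estimates them region by region. The journal article [5] gives such formulas for higher dimensional power cones. We neither use nor rederive these formulas.

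Our proof rests on two observations. First, if $p\ge q$, the cone and its polar both have $C^2$ boundary away from the $y$-axis. A point off that axis has at least one Moreau component off that axis, so we can choose to project onto a $C^2$ epigraph. Second, outside the epigraph the projection differs by a linear map from the inverse of an explicit map $G$. Its Taylor remainder is therefore determined by that of $G$, which the product rule supplies.

Several ingredients come from earlier work. Moreau's decomposition is used in [4] to pass between boundary points of the cone and of its polar. Here we also use it outside both cones, to select the smoother boundary. Relating the smoothness of a projection to that of the boundary normal goes back to Holmes [6] and Fitzpatrick and Phelps [3]. Meng, Sun and Zhao [7] show that semismoothness passes to the inverse of a Lipschitz homeomorphism (see also [9]), and Lemma 3.1 is an elementary instance of that principle. In case (B) below we bound the normal component of the remainder from below, as Chen, Ma and Sun [2, Theorem 3.1] do for other cones.

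Section 2 collects the preliminaries, and Section 3 proves the theorem. Appendix A, which that proof does not need, gives the exact orders and compares definitions of strong semismoothness.

**1.1. Notations.** For a map $F$, we write $D_F$ for its set of points of Fréchet differentiability and $\mathbf JF$ for its derivative. For $w\in D_F$, the *remainder* of $F$ is

$$R_F(w,\bar w)=F(w)-F(\bar w)-\mathbf JF(w)(w-\bar w).$$

The Euclidean projection onto a closed convex cone $K$ is $\Pi_K$, and the polar cone is $K^o$.

## 2. Preliminaries

**2.1. Strong semismoothness.** We use the same definition as [4, Definition 2.2].

**Definition 2.1.** A locally Lipschitz map $F$ is *strongly semismooth* at $\bar w$ if $R_F(w,\bar w)=O(\|w-\bar w\|^2)$ as $w\to\bar w$ in $D_F$.

Three properties of the remainder are immediate.

- **(R1)** Adding a linear map to $F$ does not change $R_F$.
- **(R2)** If $w\in D_F$ and $F$ is affine on the segment $[\bar w,w]$, then $R_F(w,\bar w)=0$.
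- **(R3)** If $\mathbf JF$ exists and is Lipschitz near $\bar w$, then $R_F(w,\bar w)=O(\|w-\bar w\|^2)$.

**2.2. Power cone and its Euclidean projection.** For any closed convex cone $K$, the map $\Pi_K$ is $1$-Lipschitz and positively homogeneous. For $u\in K$, we have $\Pi_K(w)=u$ exactly when $w-u$ lies in the normal cone to $K$ at $u$. Moreau's decomposition [8] states that $w=\Pi_K(w)+\Pi_{K^o}(w)$ for all $w$.

To have a family closed under duality, we introduce a scale $\lambda>0$ and put

$$K_\lambda=\{(x,y,z)\in\mathbb R_+\times\mathbb R_+\times\mathbb R^n:\|z\|\le\lambda x^py^q\}.$$

This is a closed convex cone, and $K_1=K_n^{(p,q)}$. Its dual is well known (cf. [4, Proposition 2.2]), but we include the argument.

**Proposition 2.1.** *Let $\lambda'=1/(\lambda p^pq^q)$. Then $K_\lambda^o=-K_{\lambda'}$, and so*

$$w=\Pi_{K_\lambda}(w)-\Pi_{K_{\lambda'}}(-w)\quad\text{for all }w. \tag{1}$$

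*Proof.* We have $(a,b,v)\in-K_\lambda^o$ exactly when $ax+by\ge\lambda\|v\|x^py^q$ for all $x,y\ge0$. This means that $a,b\ge0$ and

$$\lambda\|v\|\le\inf\{ax+by:\ x,y>0,\ x^py^q=1\}=(a/p)^p(b/q)^q,$$

where the infimum is given by the weighted arithmetic-geometric mean inequality. Now (1) is Moreau's decomposition. □

From now on, $K=K_\lambda$ and $\Pi=\Pi_K$. Put

$$m=1/q>1,\qquad U=(0,\infty)\times\mathbb R^n,\qquad f(s,\zeta)=\lambda^{-m}s^{1-m}\|\zeta\|^m\quad\text{for }(s,\zeta)\in U.$$

In the half-space $x>0$, the cone $K$ is the epigraph $y\ge f(x,z)$. Both $f$ and $\nabla f$ vanish where $\zeta=0$.

**Proposition 2.2.** *The function $f$ is $C^1$ on $U$, and is $C^\infty$ where $\zeta\neq0$. If $m\ge2$, it is $C^2$ on $U$. If $m=2$ or $m\ge3$, its Hessian is locally Lipschitz on $U$.*

*Proof.* Only the factor $\|\zeta\|^m$ matters, and for $m=2$ it is a polynomial. In general its derivatives of order $j$ on $\zeta\ne0$ are positively homogeneous of degree $m-j$. As $\zeta\to0$, they therefore tend to $0$ if $j<m$ and stay bounded if $j\le m$. Take $j=1,2,3$. □

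## 3. Strong semismoothness of Euclidean projection onto $K_n^{(p,q)}$

**Theorem 3.1** (Hien)**.** *Let $n\ge1$, $\lambda>0$ and $p,q>0$ with $p+q=1$. The projection $\Pi$ fails to be strongly semismooth at $\bar w=(\bar x,\bar y,\bar z)$ if and only if one of the following holds:*

(A) *$\bar z=0$, $\bar x\bar y<0$, and $\frac13<p,q<\frac23$ with $p\ne q$;*

(B) *$\bar z=0$, $\bar x\bar y=0$, $\bar w\neq0$, and $(|\bar x|-|\bar y|)(p-q)<0$.*

A point $(\bar x,\bar y,0)$ lies outside $K\cup K^o$ exactly when $\bar x\bar y<0$. So for $\lambda=1$ this is [4, Theorem 3.3].

The proof needs one lemma. In stating it we list the $y$-coordinate last, after a semicolon, so that points are written $(x,z;y)$. For $\xi\in U$, the normal cone to $K$ at $(\xi;f(\xi))$ is the ray generated by $(\nabla f(\xi);-1)$. For $\theta=(\xi;\mu)\in U\times\mathbb R_+$, define

$$G(\theta)=\big(\xi+\mu\nabla f(\xi);\ f(\xi)-\mu\big),\qquad\text{so that}\qquad \Pi(G(\theta))=(\xi;f(\xi)). \tag{2}$$

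Conversely, every $w\notin\operatorname{int}K$ whose projection has positive $x$-coordinate is of the form $G(\theta)$, with $\mu>0$ if $w\notin K$.

**Lemma 3.1.** *Let $\theta=(\xi;\mu)$ and $\bar\theta=(\bar\xi;\bar\mu)$ lie in $U\times\mathbb R_+$, and put $w=G(\theta)$, $\bar w=G(\bar\theta)$. Then $\|\theta-\bar\theta\|\le2\|w-\bar w\|$. If moreover $\mu>0$ and $f$ is $C^2$ near $\xi$, then $w\in D_\Pi$, the matrix $\mathbf JG(\theta)$ has an inverse of norm at most $2$, and*

$$\mathbf JG(\theta)\,R_\Pi(w,\bar w)=\Big((\mu-\bar\mu)\nabla^2f(\xi)(\xi-\bar\xi)-\bar\mu R_{\nabla f}(\xi,\bar\xi);\ -R_f(\xi,\bar\xi)\Big). \tag{3}$$

*Proof.* The map $S(x,z;y)=\Pi(x,z;y)-(0,0;y)$ is $2$-Lipschitz, and $S\circ G$ is the identity by (2). This gives the first claim.

Under the further hypotheses, $G$ is $C^1$ near $\theta$, and the first claim gives $\|h\|\le2\|\mathbf JG(\theta)h\|$ for all $h$. By the inverse function theorem, $G$ has a $C^1$ local inverse near $w$, which must be $S$. Hence $w\in D_\Pi$ and $\mathbf JS(w)=\mathbf JG(\theta)^{-1}$. By (R1) we have $R_\Pi=R_S$, so

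$$\mathbf JG(\theta)R_\Pi(w,\bar w)=\mathbf JG(\theta)(\theta-\bar\theta)-\big(G(\theta)-G(\bar\theta)\big).$$

The last component of the right side is $-R_f(\xi,\bar\xi)$. By the product rule, the first block is

$$\mu\nabla^2f(\xi)(\xi-\bar\xi)-\bar\mu\big(\nabla f(\xi)-\nabla f(\bar\xi)\big),$$

which equals the first block in (3). □

*Proof of Theorem 3.1.* At $\bar w=0$, neither (A) nor (B) holds, and $R_\Pi(w,0)=0$ by homogeneity and (R2). So let $\bar w\ne0$.

**Reduction.** We may exchange $(x,p)$ with $(y,q)$. By (1) and (R1), we may also replace $(\lambda,\bar w)$ by $(\lambda',-\bar w)$, which we call dualizing. Both operations preserve (A), (B) and the norm of the remainder at corresponding points. We use them to arrange that

$$\Pi(\bar w)\text{ has positive $x$-coordinate, and either }m\ge2\text{ or }\bar w\text{ is on the positive $x$-axis}. \tag{4}$$

First exchange, if necessary, so that $p\ge q$, that is, $m\ge2$.

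- If $\bar w$ is off the $y$-axis, so is one of the two terms in its decomposition (1). After dualizing if necessary, that term is $\Pi(\bar w)$. It has positive $x$-coordinate, because the points of $K$ with $x=0$ lie on the $y$-axis.
- If $\bar w$ is on the $y$-axis, exchange once more and dualize if necessary. This moves $\bar w$ to the positive $x$-axis, where $\Pi(\bar w)=\bar w$.

Thus we may assume (4). If $\bar w\in\operatorname{int}K$, then neither (A) nor (B) holds, and $\Pi$ is the identity near $\bar w$. Otherwise $\bar w=G(\bar\theta)$ with $\bar\theta=(\bar\xi;\bar\mu)$ and $\bar\xi=(\bar s,\bar\zeta)$.

Since $\nabla_\zeta f$ is a nonnegative multiple of $\zeta$, we have $\bar z=0$ exactly when $\bar\zeta=0$, and then $\bar w=(\bar s,0;-\bar\mu)$. In view of (4), the two conditions become

$$\text{(A)}\iff\bar\zeta=0,\ \bar\mu>0,\ 2<m<3;\qquad\qquad\text{(B)}\iff m<2.$$

In case (B), we also have $\bar\zeta=0$ and $\bar\mu=0$.

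**Cases (A) and (B).** Fix a unit vector $e\in\mathbb R^n$. For small $t>0$, put

$$\xi_t=(\bar s,te),\qquad\theta_t=(\xi_t;\bar\mu+t),\qquad w_t=G(\theta_t).$$

Then $f(\xi_t)=\kappa t^m$ with a constant $\kappa>0$, and $\nabla f(\xi_t)=O(t^{m-1})$. In both cases it follows that $w_t-\bar w=O(t+\bar\mu t^{m-1})=O(t)$. Lemma 3.1 applies at $\theta_t$, so $w_t\in D_\Pi$.

In case (A), the inner product of the right side of (3) with $(0,e;0)$ is

$$\kappa m\,t^{m-1}\big((m-1)t+(m-2)\bar\mu\big).$$

The matrices $\mathbf JG(\theta_t)$ are bounded, since $f$ is $C^2$. Hence $\|R_\Pi(w_t,\bar w)\|\ge c\,t^{m-1}$ for some $c>0$, and $m-1<2$.

In case (B), the last component of the right side of (3) is $\kappa(m-1)t^m$. The last row of $\mathbf JG(\theta_t)$ is $(\nabla f(\xi_t);-1)$, which is bounded. Hence $\|R_\Pi(w_t,\bar w)\|\ge c\,t^m$ for some $c>0$, and $m<2$.

In both cases $\Pi$ is not strongly semismooth at $\bar w$.

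**Remaining case.** Suppose neither (A) nor (B) holds. Then $m\ge2$, so $f$ is $C^2$. Moreover, at least one of $\bar\mu=0$, $\bar\zeta\ne0$, $m=2$, $m\ge3$ holds. By Proposition 2.2, either $\bar\mu=0$ or $\nabla^2f$ is Lipschitz near $\bar\xi$. By (R3), the right side of (3) is therefore $O(\|\theta-\bar\theta\|^2)$.

Let $w\in D_\Pi$ be sufficiently close to $\bar w$. If $w\in K$, then $\bar w\in K$ as well, because $K$ is closed. In that event $\Pi$ is the identity on $[\bar w,w]$, and $R_\Pi(w,\bar w)=0$ by (R2). If $w\notin K$, then $\Pi(w)$ has positive $x$-coordinate by continuity, so $w=G(\theta)$ with $\mu>0$. Lemma 3.1 then gives

$$R_\Pi(w,\bar w)=O(\|\theta-\bar\theta\|^2)=O(\|w-\bar w\|^2).$$

Hence $\Pi$ is strongly semismooth at $\bar w$. □

## 4. Conclusion

Hien's classification follows from Moreau's decomposition and the identity (3), which also explains the two kinds of exceptional points. In case (B), the term $R_f$ is too large, because $\|\zeta\|^m$ has no Lipschitz gradient for $m<2$. In case (A), the term $\bar\mu R_{\nabla f}$ is too large, because $\|\zeta\|^m$ has no Lipschitz Hessian for $2<m<3$. The factor $\bar\mu$ shows why the second defect does not appear on the cone itself.

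## Appendix A.

**Proposition A.1.** *Let $\bar w$ satisfy (A) or (B). Put $\gamma=\max(p,q)/\min(p,q)$ in case (A), and $\gamma=1/\max(p,q)$ in case (B). Then $R_\Pi(w,\bar w)=O(\|w-\bar w\|^\gamma)$ as $w\to\bar w$ in $D_\Pi$, and this fails for every larger exponent.*

*Proof.* After the reduction (4), we have $\gamma=m-1$ in case (A) and $\gamma=m$ in case (B). The points $w_t$ of Section 3 exclude larger exponents.

For the upper bound, let $w\in D_\Pi$ be close to $\bar w$. As before, the remainder vanishes if $w\in K$. So let $w=G(\xi;\mu)$ with $\xi=(s,\zeta)$ and $\mu>0$. If $\zeta=0$, then (2) shows that $\Pi(x,0;y)=(x,0;0)$ along $[\bar w,w]$, and the remainder vanishes by (R2).

If $\zeta\neq0$, a derivative of $f$ of order $j$ in $\zeta$ and of any fixed order in $s$ is $O(\|\zeta\|^{m-j})$. Since $\xi-\bar\xi=(s-\bar s,\zeta)$, we obtain

$$R_f(\xi,\bar\xi)=O(\|\zeta\|^m),\qquad\nabla^2f(\xi)(\xi-\bar\xi)=O(\|\zeta\|^{m-1}),\qquad R_{\nabla f}(\xi,\bar\xi)=O(\|\zeta\|^{m-1}).$$

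Lemma 3.1 now gives $R_\Pi(w,\bar w)=O(\bar\mu\|w-\bar w\|^{m-1}+\|w-\bar w\|^m)$, as required. □

Some authors include directional differentiability in the definition of strong semismoothness, or use Clarke's generalized Jacobian $\partial F$ in place of $\mathbf JF$. The following general fact, for which we claim no novelty, shows that Theorem 3.1 holds under those conventions too.

**Proposition A.2.** *Let $F$ be a locally Lipschitz map between Euclidean spaces, and let $\gamma>1$. Suppose that $R_F(w,\bar w)=O(\|w-\bar w\|^\gamma)$ as $w\to\bar w$ in $D_F$. Then $F$ is directionally differentiable at $\bar w$, and as $h\to0$,*

$$F(\bar w+h)-F(\bar w)=F'(\bar w;h)+O(\|h\|^\gamma)=Vh+O(\|h\|^\gamma),$$

*uniformly for $V\in\partial F(\bar w+h)$.*

*Proof.* The estimate for $V$ follows from the hypothesis by taking limits and convex combinations of Jacobians.

For a unit vector $d$, put $\varphi_d(t)=(F(\bar w+td)-F(\bar w))/t$. By the theorems of Rademacher and Fubini, almost every $d$ satisfies $\bar w+td\in D_F$ for almost every small $t>0$. At such $t$,

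$$\varphi_d'(t)=-t^{-2}R_F(\bar w+td,\bar w)=O(t^{\gamma-2}).$$

Since $\varphi_d$ is locally Lipschitz for $t>0$, integration gives $\|\varphi_d(t)-\varphi_d(\tau)\|\le Ct^{\gamma-1}$ for $0<\tau<t<\delta$, with $C$ and $\delta$ independent of $d$. By continuity, this inequality holds for every unit vector $d$. Hence $F'(\bar w;d)=\lim_{\tau\downarrow0}\varphi_d(\tau)$ exists and lies within $Ct^{\gamma-1}$ of $\varphi_d(t)$. □

By Theorem 3.1 and Proposition A.1, the projection $\Pi$ satisfies the hypothesis of Proposition A.2 at every point. It is therefore semismooth everywhere, a fact that [4] obtains from the theorem on definable maps in [1].
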